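# Stochastic Reset Pathfinding on Random Networks: Bayes Regret $T^{3/5}$ and Its Sharp Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

In *Stochastic Reset Pathfinding* (SRP), introduced by Sharon and Zhang, an agent repeatedly attempts a source-to-goal path and returns to the source at the first edge failure. We ask how much regret is unavoidable on a typical network. For directed Erdős–Rényi graphs with $n$ nodes, fixed edge probability $q$ and Uniform$[0,1]$ reliabilities, we show that the optimal Bayes regret is $\Theta(\min\{T^{3/5},n^{3/2}\})$ for every horizon $T$ at most polynomial in $n$. No logarithmic factors are hidden. The rate is independent of the network size until it saturates at $|E|^{3/4}$. We also determine the leading constant before saturation. The optimal regret is asymptotic to $\kappa q^{-1/5}T^{3/5}$, where $\kappa\approx2.94$ is defined by an explicit differential equation.

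## 1 Introduction

A large payment or mesh network has far more links than a sender can afford to test. Regret guarantees for routing over unreliable links nevertheless charge for every edge [2, 3, 4] or every path [1]. Sharon and Zhang [1] evaluate their SRP algorithms chiefly on dense Erdős–Rényi graphs with uniformly drawn reliabilities, and they observe regret roughly linear in $|E|$. What is the least regret that any algorithm can achieve on such networks?

The following heuristic suggests the answer. Finding an edge with failure probability below $\epsilon$ costs about $1/\epsilon$ failures. Suppose the agent finds $k$ such edges leaving the source and $k$ entering the goal. Once $k\approx\epsilon^{-1/2}$, one of the $k^2$ connections between them is equally good. The total cost is $\epsilon^{-3/2}+T\epsilon$, whose minimum has order $T^{3/5}$.

Two obstacles separate this picture from a theorem. An edge can be tested only inside a complete path, whose other edges also fail. Moreover, a sharp lower bound must cover arbitrarily long paths and searches started in the middle of the network. We prove the following.

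- **Reduction to search.** On a random network, SRP can simulate queries to exponential edge lengths at a constant number of failures per query (Lemma 4).
- **Order of the regret.** The optimal Bayes regret is $\Theta(\min\{T^{3/5},n^{3/2}\})$ at all polynomial horizons (Theorem 8).
- **Sharp constant.** For $n^\delta\le T\le n^{5/2-\delta}$, it is $(\kappa+o(1))q^{-1/5}T^{3/5}$, attained by two-sided search with a decreasing acceptance threshold (Theorem 13).

## 2 Problem Formulation

**Definition 1 (Random SRP Environment).** There are $n$ nodes, including a source $v_s$ and a goal $v_g$. Each ordered pair of distinct nodes is independently an edge of $G=(V,E)$ with probability $q\in(0,1]$. Each edge has an independent reliability $p_e\sim\mathrm{Uniform}[0,1]$. The agent knows $G$, $T$ and this model, but not the reliabilities.

**Feedback.** In episode $t$ the agent attempts a simple source-to-goal path $\pi_t$ and sees its edge outcomes up to and including the first failure. The outcomes of $e$ are read from an independent Bernoulli$(p_e)$ stream.

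**Objective.** Let $P(\pi)=\prod_{e\in\pi}p_e$, and let $\pi^*$ attain $p^*=\max_\pi P(\pi)$. If $\Phi$ counts failed episodes, the Bayes regret is
$$R=\mathbb E\sum_{t=1}^T\bigl(p^*-P(\pi_t)\bigr)=\mathbb E\Phi-T\,\mathbb E(1-p^*).\tag{1}$$
If no path exists, then $p^*=0$ and every episode fails. We write $R^*(n,T)$ for the infimum of $R$ over algorithms.

Throughout, $n$ and $T$ are large, $\lambda=qn$ and $\ell=\lceil\ln T\rceil$. Constants may depend on $q$ and on parameters declared fixed.

### 2.1 Structural Properties of Random SRP

Give every ordered pair an independent exponential length $z_e$ of rate $q$, and put $y_e=(1-e^{-qz_e})/q$. Declaring $e$ present when $y_e<1$, with $p_e=1-y_e$, reproduces Definition 1. Let $w_e=-\ln p_e$, with $w_e=\infty$ for absent pairs. Then
$$y_e\le z_e\le w_e,\qquad w_e\le y_e+y_e^2\quad\text{if }y_e\le\tfrac12.\tag{2}$$
We write $y(\pi),z(\pi),w(\pi)$ for sums along $\pi$, and $d$ for the $z$-distance from $v_s$ to $v_g$.

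**Lemma 1 (Distances).**

(a) The expected number of simple $j$-edge paths leaving $v_s$ with $z$-length at most $\rho$ is at most $(\lambda\rho)^j/j!$. Summed over $j\ge0$, it is at most $e^{\lambda\rho}$. The same holds for paths entering $v_g$.

(b) $\Pr(\lambda d\ge\ln n+x)\le Ce^{-3x/4}$ for all $x\ge0$.

(c) $1-p^*\le d$, and $\mathbb E(1-p^*)=(\ln n+O(1))/\lambda$.

**Lemma 2 (Stopping Curve).** The equation
$$b'(\tau)=\frac{\tau\,b(\tau)^4}{48}-1\tag{3}$$
has a unique positive solution on $[0,\infty)$ with $b(\tau)\to0$ as $\tau\to\infty$. This solution is nonincreasing.

Both lemmas are proved in Appendix A. We define $\kappa=b(0)$. Numerical integration gives $\kappa\approx2.94$, a value that no proof uses.

## 3 Related Work

**Combinatorial cascading bandits.** SRP belongs to the model of Kveton et al. [2]. Their guarantees were improved by Wang and Chen [3] and by Liu et al. [4], whose variance-aware analysis reduces the dependence on path length to a polylogarithm. These bounds, like the path-level bound of [1], hold for every instance and contain a term of order at least $|E|$. On our networks they are therefore vacuous until $T$ has order $n^2$.

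**Bandits with infinitely many arms.** For Bernoulli arms with uniform means, Berry et al. [5] and Bonald and Proutière [6] identify the optimal regret $\sqrt{2T}$. Chan and Hu [7] treat general rewards. Using disjoint two-hop routes as arms in this theory gives order $T^{2/3}$, and our smaller exponent comes from routes that share edges. Our two-stage edge test follows the idea of [6]. Charging one failure per candidate is also familiar from this literature.

**Search in random graphs.** The closest earlier result is due to Angel, Benjamini, Ofek and Wieder [8]. They show that finding a path in $G(n,c/n)$ takes $\Theta(n^{3/2})$ noiseless edge queries. Lemma 7 adapts their birthday argument. Bidirectional search on random weights was analyzed by Luby and Ragde [9], and on expanders by Alon et al. [10]. Lemma 1 uses standard first-passage calculations, as in Janson [11]. These works do not involve noisy feedback or a trade-off between search and use.

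## 4 A Bidirectional Search Approach for SRP

Fix $\alpha\ge5/2$. We work on a subnetwork of $m$ nodes containing both terminals, where $T^{1/\alpha}\le m\le\lceil\sqrt T\rceil$. A *search* adaptively queries the lengths of distinct ordered pairs and sees nothing else. It never queries a pair entering $v_s$ or leaving $v_g$. Algorithm 1 answers its queries using SRP episodes.

> **Algorithm 1: Search Simulation** (fixed integer parameter $f\ge1$)
>
> Build hub routes as in Section 4.1. Answer each query $e$ as follows.
>
> 1. If $e$ is absent, return $\tilde z_e$ drawn from the law of $z_e$ given absence.
> 2. Otherwise, probe $e$ repeatedly. If it fails $f$ times within the first $\ell^5$ probes, stop and mark it *rejected*. In any case, stop after $\ell^4$ failures or $T^3$ probes.
> 3. Using only these probes, draw $\tilde y_e\sim\mathrm{Beta}(1+\text{failures},1+\text{successes})$. Return $\tilde z_e=-q^{-1}\ln(1-q\tilde y_e)$.

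For the analysis, the simulation runs to completion, although only its first $T$ episodes count. Probes use separate outcome streams, so $\tilde z_e$ is defined even for unqueried pairs. If a prescribed path is unavailable, the agent plays arbitrarily.

### 4.1 Hub Routes

Choose three node-disjoint families, each made of $\ell^{26}$ disjoint pairs $(a,a')$ of nonterminal nodes. For each nonterminal $v$ and each family avoiding $v$, play every available route
$$v_s\to a\to v\to a'\to v_g$$
for $\ell^{14}$ episodes. Keep the empirically best pair $(a(v),a'(v))$ of that family.

To *probe* $(u,v)$, choose a family avoiding both endpoints and play
$$v_s\to a(u)\to u\to v\to a'(v)\to v_g$$
until $(u,v)$ is attempted. Omit the first two edges if $u=v_s$, and the last two if $v=v_g$. This path is simple.

### 4.2 Surrogate Lengths

A posterior sample and the true parameter have the same joint law with the data. This fact, familiar from the analysis of Thompson Sampling [12], makes the answers exactly exponential.

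**Lemma 3 (Surrogate Accuracy).** The $\tilde z_e$ are independent exponentials of rate $q$. With probability $1-O(1/T)$:

(a) every non-rejected edge has $\tilde y_e=(1+O(\ell^{-3/2}))y_e$;

(b) if $f\ge6\alpha$, no edge with $\min\{y_e,\tilde y_e\}\le m^{-1/2}$ is rejected.

**Lemma 4 (Simulation Cost).** If a search makes $Q$ queries, the expected number of failed simulation episodes within the horizon is at most
$$(qf+o(1))\,\mathbb EQ+O(m\ell^{40}).$$

The proofs are in Appendix B. The last term is $o(\min\{T^{3/5},m^{3/2}\})$.

## 5 Theoretical Analysis

### 5.1 Order of the Bayes Regret

**Lemma 5 (Truncated Search).** If $T^{2/5}\le m\le\lceil\sqrt T\rceil$, some algorithm using only $m$ nodes achieves
$$\mathbb E\Phi\le\frac{T\ln m}{qm}+O(T^{3/5}).$$

*Proof.* Take $f=\lceil6\alpha\rceil$, $k=\lceil T^{1/5}\rceil$ and $r=\lceil T^{3/5}/m\rceil$. Then $r\le k\le\lceil\sqrt m\rceil$. Simulate the following search.

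1. Run Dijkstra from $v_s$, avoiding $v_g$, until a set $S$ of $r$ nodes is settled and scanned. Let $U$ be the $k$ unsettled nodes with the smallest labels.
2. Do the same backward from $v_g$, outside $S\cup U$, to obtain $U'$.
3. Query $U\times U'$ and commit to the path $\hat\pi$ through its shortest pair.

This takes $O(T^{3/5})$ queries, and the three steps use disjoint pairs. By memorylessness, the largest label in each of $U$ and $U'$ is a sum of exponentials with total mean at most
$$\frac{1}{q(m-4k)}\Bigl(\sum_{j<r}\frac1j+\frac kr\Bigr).$$
The connecting length is exponential with mean $1/(qk^2)$. Since $2\ln r\le\ln m+O(1)$, the length $\tilde z(\hat\pi)$ is bounded by a sum of exponentials with total mean
$$\mu\le\frac{\ln m}{qm}+O(T^{-2/5}).$$

Jensen's inequality gives $\mathbb Ee^{\tilde z(\hat\pi)/(2\mu)}\le2$. Hence $\tilde z(\hat\pi)\le m^{-1/2}$ except with probability $O(1/T)$. On this event $\hat\pi$ is present in $G$, and on the event of Lemma 3,
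$$1-P(\hat\pi)\le y(\hat\pi)\le(1+O(\ell^{-3/2}))\,\tilde z(\hat\pi).$$
Multiply by $T$, take expectations, and add the cost from Lemma 4. ∎

**Lemma 6 (Long Horizons).** If $n^{5/2}\le T\le n^\alpha$, then $R^*(n,T)=O(n^{3/2})$.

Here the search runs to completion, and a variance-aware Log-Dijkstra phase resolves the remaining near-ties. Appendix C gives the proof.

**Lemma 7 (Birthday Lower Bound).** There is $c_0>0$ such that $R^*(n,T)=\Omega(T^{3/5})$ whenever $T\le c_0n^{5/2}$.

*Proof.* We may assume $R\le T^{3/5}$. Set
$$c=10^{-7},\qquad\theta=cT^{-2/5},\qquad\rho=\frac{\ln T}{5\lambda}.$$
Taking $c_0$ small makes $\lambda\theta$ as large as we wish. We have
$$\lambda(2\rho+\theta/2)=\ln n+\ln(cq)-\ln(\lambda\theta)+\lambda\theta/2.$$
By (2), $w(\pi^*)\le d+d^2$ when $d\le1/2$. Lemma 1(b) therefore gives
$$\Pr\bigl(w(\pi^*)\le2\rho+\theta/2\bigr)\ge0.99.\tag{4}$$

**Few edges are attempted.** Let $M$ count the distinct attempted edges. A newly attempted edge has $p_e\le1/2$ with probability $1/2$. Given the reliabilities, an episode attempts at most two such edges in expectation, and none unless $P(\pi_t)\le1/2$. Using Lemma 1(b,c) in the last step,
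$$\mathbb EM\le4\,\mathbb E\#\{t:P(\pi_t)\le\tfrac12\}\le16R+4T\Pr(p^*<\tfrac34)\le16R+1.\tag{5}$$

**Short paths leave the terminal balls.** Let $B_s$ and $B_g$ be the forward and backward $w$-balls of radius $\rho$ around the terminals. Each has expected size at most $T^{1/5}$. Call a source-to-goal path *short* if $w(\pi)\le2\rho+\theta$.

Let $\mathcal D$ be the event that some short path has an edge whose prefix and suffix both have length at most $\rho$. Given prefix and suffix lengths $x,x'$, the joining edge is short enough with probability at most $\theta+(\rho-x)+(\rho-x')$. Summing with Lemma 1(a) and its integral over the radius gives
$$\Pr(\mathcal D)\le e^{2\lambda\rho}(\theta+2/\lambda)\le3c.$$
Outside $\mathcal D$, the balls are disjoint, and no short path uses an edge from $B_s$ to $B_g$.

Condition on $G$ and on the shortest-path trees of both balls, with their lengths. Every other edge is constrained only to exceed a known floor, so the excesses are independent $\mathrm{Exp}(1)$ variables. Call such an edge *open* if its excess is at most $\theta$.

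Outside $\mathcal D$, consider the segment of a short path from its last node $u$ in $B_s$ to its next node $v$ in $B_g$. The floors along this segment are
$$\rho-\mathrm{dist}(v_s,u),\ 0,\ \dots,\ 0,\ \rho-\mathrm{dist}(v,v_g).$$
Its excesses thus sum to at most $\theta$, and all its edges are open.

**The agent does not connect the balls.** Let $X$ consist of $B_s\cup B_g$ and the endpoints of the open edges attempted so far. Each newly attempted edge is open with conditional probability at most $\theta$. By (5), the final set has $\mathbb E|X|\le3T^{1/5}$. Hence $|X|\le300T^{1/5}$ with probability at least $0.99$.

To connect the balls, some open edge must have both endpoints already in $X$ when first attempted. Otherwise each component of attempted open edges contains at most one ball node. Among the first $300^2T^{2/5}$ first attempts with both endpoints in $X$, an open edge occurs with probability at most $300^2c<0.01$.

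Thus, with probability at least $0.96$, the event in (4) holds and no short path has all its edges attempted. On this event, every successful episode has gap at least $\theta/4$. Since $\mathbb E\Phi=o(T)$ by (1) and Lemma 1(c),
$$R\ge\tfrac\theta4\,(0.96\,T-\mathbb E\Phi)\ge\theta T/8.\qquad∎$$

**Theorem 8 (Bayes Regret of Random SRP).** Fix $q\in(0,1]$ and $\alpha\ge5/2$. For all sufficiently large $n$ and $T$ with $T\le n^\alpha$,
$$R^*(n,T)=\Theta\bigl(\min\{T^{3/5},\,n^{3/2}\}\bigr).$$

*Proof.* The lower bound follows from Lemma 7 because $R^*$ is nondecreasing in $T$. For $T\le n^{5/2}$, apply Lemma 5 with $m=\min\{n,\lceil\sqrt T\rceil\}$. If $m=n$, then (1) and Lemma 1(c) cancel the logarithmic term up to $O(T/n)=O(T^{3/5})$. Otherwise that term is $O(\sqrt T\ln T)$. Lemma 6 covers the remaining horizons. ∎

### 5.2 The Sharp Constant

Fix $\delta>0$ and assume $n^\delta\le T\le n^{5/2-\delta}$. Fix also $A>\kappa$, and set
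$$\epsilon=q^{-1/5}T^{-2/5},\qquad h=\frac1{AT\epsilon^2},\qquad\text{so that}\quad h^2=\frac{q\epsilon}{A^2}.\tag{6}$$
We measure lengths in units of $\epsilon$ and failures in units of $T\epsilon$. In these units, $h$ is the cost of finding one edge of length at most $A$.

**Lemma 9 (Threshold Search).** Some algorithm achieves $\mathbb E\Phi\le(\kappa+C/A+o(1))T\epsilon$, where $C$ does not depend on $A$.

*Proof.* Use Algorithm 1 with $f=1$ and $m=\min\{\lfloor n/2\rfloor,\lceil\sqrt T\rceil\}$. Put $r=\lceil\ell T^{3/5}/m\rceil$. Within two disjoint sets of $\lceil m/\ell^2\rceil$ nodes, grow a forward Dijkstra tree $S$ from $v_s$ and a backward tree $S'$ from $v_g$, each with $r$ nodes. This takes $O(T^{3/5}/\ell)$ queries. The expected radii are $O(\ell^3/m)$, so both are at most $\epsilon/\ell$ with probability $1-o(1)$.

Now run rounds $i=1,2,\dots$, assigning round $i$ the time $\tau=2ih$.

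1. Query $S\times\{u\}$ for one unused node $u$ after another, until the shortest of these pairs has $\tilde z\le A\epsilon$. This $u$ is a *source leaf*, with mark $\xi_u=\tilde z/\epsilon$.
2. Find a *goal leaf* symmetrically.
3. Query every new pair $(u,v)$ of a source leaf and a goal leaf. Its *value* is $\xi_u+\xi_v+\tilde z_{uv}/\epsilon$.
4. If some new value is at most $b(\tau)$, commit to the corresponding path.

Abort if $\tau$ exceeds $A$, the nodes run out, a tree radius exceeds $\epsilon/\ell$, or the selected path has a rejected edge. After aborting, apply Lemma 5 on untouched nodes. This costs at most $C_1T\epsilon$ expected failures, with $C_1$ independent of $A$.

**Costs.** A scanned node becomes a leaf with probability $1-e^{-qrA\epsilon}\sim qrA\epsilon$. A leaf therefore takes $(1+o(1))/(qA\epsilon)$ expected queries. By Wald's identity and Lemma 4, searching until time $\tau$ costs $(\mathbb E\tau+o(1))T\epsilon$ expected failures. The $O(h^{-2})$ queries between leaves are negligible.

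The rounds consume $O(m/\ell)$ nodes in expectation, so the nodes run out with probability $o(1)$. Given all surrogates, an edge is rejected with probability at most $\ell^5\tilde y_e$, because $(\text{data},\tilde y_e)$ has the law of $(\text{data},y_e)$. Aborting because of a rejection thus also has probability $o(1)$. By Lemma 3(a), a committed path of value $x$ fails with probability at most $(x+o(1))\epsilon$.

**Poisson limit.** The marks are independent, with density $(1+o(1))/A$ on $[0,A]$. Given the marks, the pairs are independent. For $x\le A$, a pair has value at most $x$ with probability $(1+o(1))q\epsilon(x-\xi_u-\xi_v)_+$. For uniform marks, the last factor has mean $x^3/(6A^2)$.

There are about $\tau^2/(4h^2)$ pairs by time $\tau$. By (6) and the law of large numbers, the conditional mean number of (time, value) points in $[0,\tau]\times[0,x]$ tends in probability to $\tau^2x^3/24$. The individual probabilities vanish. Hence the points converge to a Poisson process on $[0,A]^2$ with intensity $\tau x^2/4$.

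Our scaled cost is $\tau+x$ at the first point below $b$, and at most $A+C_1$ if there is none. This is a bounded, almost surely continuous function of the limit process. Put $H(\tau)=\int_0^\tau s\,b(s)^3\,ds/12$. Equation (3) gives
$$-\frac{d}{d\tau}\bigl[e^{-H}(\tau+b)\bigr]=e^{-H}\Bigl(\frac{\tau^2b^3}{12}+\frac{\tau b^4}{16}\Bigr)=e^{-H}\int_0^b(\tau+x)\frac{\tau x^2}4\,dx.$$
The limiting expected cost is therefore at most
$$\kappa-e^{-H(A)}(A+b(A))+e^{-H(A)}(A+C_1)\le\kappa+C_1e^{-H(A)}.$$
The same identity shows that $e^{-H}(\tau+b)$ is nonincreasing, so $e^{-H(A)}\le\kappa/A$. ∎

**An observer for the lower bound.** Fix an integer $J\ge1$ and any algorithm with $\mathbb E\Phi\le\kappa T\epsilon$. A first attempt fails with probability $1/2$, so the number $M$ of attempted edges satisfies $\mathbb EM\le2\kappa T\epsilon$.

Let $\Gamma$ be the set of edges whose first $J$ outcomes are successes. It is a random digraph of density $q/(J+1)$. Call $e$ *light* if $e\in\Gamma$ and $y_e\le A\epsilon$. An observer follows the agent and receives additional information, as follows.

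**Definition 2 (Discoveries and Bridges).** *Exposing* $e$ tells the observer $y_e$ and whether $e\in\Gamma$. An unexposed edge is exposed at its first failure or its $J$-th success. If it is then light, it is a *discovery*, with mark $y_e/\epsilon$.

Let $X$ consist of the terminals and the endpoints of all discoveries so far. Initially, and after each discovery, every unexposed edge inside $X$ is exposed for free. The light edges among these are *bridges*.

Each discovery adds a node to $X$. It is *forward* if only its head is new, *backward* if only its tail is new, and *double* otherwise. A *triple* consists of three consecutive edges: a forward discovery, a bridge and a backward discovery. Its value is its $y$-length divided by $\epsilon$.

Let $Z_i$ be the least value of a triple after $i$ discoveries and their free exposures, or $\infty$ if there is none. Let $D$ be the number of discoveries within the horizon, capped at $\bar D=\lceil A/h\rceil$. Call an edge *mature* once it has been attempted $J$ times, so that mature edges are exposed. Finally, let $Y$ be the minimum of $A$ and of $y(\pi)/\epsilon$ over all source-to-goal paths whose edges are mature at the horizon.

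**Lemma 10 (Cost of Search and Use).** 
$$\frac{\mathbb E\Phi}{T\epsilon}\ge\frac J{J+1}\,\mathbb E[hD+Y]-o(1).$$

*Proof.* Give an edge with $j$ successes and no failure the score $j$. Change the score to $-1$ at its first failure, and freeze it once the edge is exposed. An unexposed edge with score $j$ succeeds with conditional probability $(j+1)/(j+2)$, so the total score is a martingale started at zero.

It follows that the expected number of failures of unexposed edges is at least $J$ times the expected number of edges reaching score $J$. Each of the latter is light with conditional probability at most $(J+1)A\epsilon$. The expected number of these failures is therefore at least
$$\frac{J\,\mathbb ED}{(J+1)A\epsilon}=\frac J{J+1}\,T\epsilon\,\mathbb E[hD].$$

Failures of already mature edges are disjoint from those just counted. Condition on the reliabilities and on the agent's history up to its choice of $\pi_t$. Let $Y_t\ge Y$ be the analogue of $Y$ at that moment. If all edges of $\pi_t$ are mature, it fails with probability at least $1-e^{-\epsilon Y_t}$. Otherwise the episode either fails on a mature edge or attempts an immature one. In both cases,
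$$\Pr(\text{mature failure})+A\epsilon\Pr(\text{immature attempt})\ge\epsilon Y_t-A^2\epsilon^2.$$
There are at most $JM$ immature attempts, and $\mathbb EM=o(T)$. Summing over episodes gives at least $T\epsilon(\mathbb EY-o(1))$ expected mature failures. ∎

The next lemma reduces paths of any length, found in any order, to triples.

**Lemma 11 (Good Paths Contain Triples).** With probability $1-o(1)$, either $D=\bar D$ or $Y\ge\min\{A,Z_D\}$.

*Proof.* Whether an edge is ever attempted is independent of its own reliability and stream. The expected number of attempted edges outside $\Gamma$ with $y_e\le A\epsilon$ is thus at most $J(A\epsilon)^2\,\mathbb EM=o(1)$. Assume there are none.

Index each node of $X$ by the discovery that added it, giving the terminals index $0$. Each index has at most two nodes. Every free exposure yields a bridge with conditional probability $O(\epsilon)=O(h^2)$. Up to index $\bar D$, there are $O(h^{-1})$ possible edges touching index $0$, and $O(h^{-3})$ pairs of possible edges touching a common index. With probability $1-O(h)$, therefore, no bridge touches a terminal and no two bridges touch a common index. Assume this as well.

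Suppose $D<\bar D$, and take a mature path with $y(\pi)<A\epsilon$. Each of its edges is a discovery or a bridge. Its first edge must be forward and its last edge backward. Let $e$ be its first backward edge.

An edge that introduced its tail cannot follow an edge that introduced its head. Hence the predecessor $e'$ of $e$ is a bridge. The predecessor $e''$ of $e'$ is neither a bridge nor backward. If $e''$ were double, the same reasoning would make its predecessor a bridge, and that bridge would share an index with $e'$. So $e''$ is forward, and $(e'',e',e)$ is a triple of value at most $y(\pi)/\epsilon$. ∎

Let $F_i$ be the set of heads of forward discoveries among the first $i$, and $F_i'$ the set of tails of backward ones. Each such node $u$ carries the mark $\xi_u$ of its discovery. Define
$$\tau_i=2h\sqrt{|F_i||F_i'|}\le ih,\qquad\mathcal V_i=\tau_i+\min\{Z_i,b(\tau_i)\}.$$

**Lemma 12 (Optimal Stopping Bound).** $\mathbb E\mathcal V_D\ge\kappa-o(1)$.

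*Proof.* For $0\le x\le\kappa$, put
$$g_i(x)=(J+1)\epsilon\sum_{(u,v)\in\Gamma\cap(F_i\times F_i')}(x-\xi_u-\xi_v)_+,\qquad\eta_i(x)=g_i(x)-\frac{\tau_i^2x^3}{24}.$$
We first show that
$$\mathbb E\sup_{i\le D,\ x\le\kappa}|\eta_i(x)|=o(1).\tag{7}$$

With probability $1-o(1)$, all disjoint node sets $F,F'$ of size at most $\bar D$ satisfy
$$\Bigl|\,|\Gamma\cap(F\times F')|-\tfrac q{J+1}|F||F'|\,\Bigr|\le\bar D^{7/4}.$$
Indeed, Hoeffding's inequality bounds the failure probability by $2(n+1)^{2\bar D}e^{-2\bar D^{3/2}}$, and $\ln n=O(\ln T)$.

The type of a discovery is determined before its mark is exposed. The marks of each type are therefore an initial segment of an i.i.d. sequence with density proportional to $(1-\epsilon\xi)^J$ on $[0,A]$. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound over segment lengths, with probability $1-o(1)$,
$$\#\{u\in F_i:\xi_u\le s\}=|F_i|\,s/A+o(1/h)$$
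uniformly in $i\le D$ and $s\le A$. The same holds for $F_i'$.

Insert both estimates into the identity
$$(x-\xi-\xi')_+=\int_0^x\mathbf 1\{\xi\le s\}\,\mathbf 1\{\xi'\le x-s\}\,ds.$$
This gives $g_i(x)=q\epsilon|F_i||F_i'|x^3/(6A^2)+o(1)$ uniformly. By (6), the supremum in (7) tends to zero in probability. It is bounded by a constant, which proves (7).

Now let $c_i=\min\{Z_{i-1},b(\tau_i)\}$. Then $\mathcal V_0=\kappa$ and
$$\mathcal V_i-\mathcal V_{i-1}=(\tau_i+c_i-\mathcal V_{i-1})-(c_i-Z_i)_+.$$
On $[\tau_{i-1},\tau_i]$, the function $\tau+\min\{Z_{i-1},b(\tau)\}$ has derivative at least $1+b'(\tau)\ge\tau c_i^4/48$ almost everywhere. The first bracket is therefore at least
$$\frac{c_i^4(\tau_i^2-\tau_{i-1}^2)}{96}=\int_0^{c_i}\frac{(\tau_i^2-\tau_{i-1}^2)x^3}{24}\,dx.$$

The term $(c_i-Z_i)_+$ is at most the sum of $(c_i-\xi_u-\xi_v-y_{uv}/\epsilon)_+$ over the pairs in $\Gamma\cap(F_i\times F_i')$ exposed for free at step $i$. Condition on the observer's history through discovery $i$ and on which of these pairs lie in $\Gamma$. Each such $y_{uv}$ has density at most $J+1$. The conditional expectation of the sum is thus at most $\int_0^{c_i}(g_i-g_{i-1})\,dx$. Consequently,
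$$\mathbb E\mathcal V_D\ge\kappa-\mathbb E\int_0^\kappa\sum_{i\le D:\ c_i>x}\bigl(\eta_i(x)-\eta_{i-1}(x)\bigr)\,dx.$$
Since $c_i$ is nonincreasing, the inner sum telescopes for each $x$. Equation (7) finishes the proof. ∎

**Theorem 13 (Sharp Bayes Regret).** Fix $q\in(0,1]$ and $\delta>0$. As $T\to\infty$ with $n^\delta\le T\le n^{5/2-\delta}$,
$$R^*(n,T)=(\kappa+o(1))\,q^{-1/5}\,T^{3/5}.$$

*Proof.* In this range, (1) and Lemma 1(c) give $R=\mathbb E\Phi-o(T\epsilon)$. Lemma 9 with $A\to\infty$ gives the upper bound.

For the lower bound, work on the event of Lemma 11. If $D<\bar D$, then $hD+Y\ge\mathcal V_D$, because $A>\kappa\ge b$. If $D=\bar D$, then $\mathcal V_D\le hD+b(A)$, because $\tau+b(\tau)$ is nondecreasing and $hD\ge A$. Since $\mathcal V_D$ is bounded, Lemmas 10 and 12 give
$$\frac{\mathbb E\Phi}{T\epsilon}\ge\frac J{J+1}\bigl(\kappa-b(A)\bigr)-o(1).$$
Let $T\to\infty$, and then $A,J\to\infty$. ∎

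### 5.3 Discussion

**Comparison with edge-level bounds.** Since $|E|\approx qn^2$, the optimal regret at polynomial horizons is $O(|E|^{3/4})$. At $T=n^2$, where the guarantees of [1–4] are still of order $T$ or larger, it has order $n^{6/5}$. By the argument for (5), a learner attaining these rates leaves all but a vanishing fraction of the edges untried.

**Scope.** The theorems concern Bayes regret under a known prior and horizon. The experiments in [1] truncate reliabilities to $[0.01,0.99]$ and use Erdős–Rényi graphs with at most 30 nodes. Our proofs use the prior mass near $1$, so they neither cover that truncated law nor contradict those measurements. The logarithmic parameters of Algorithm 1 were chosen to keep the proofs short, and we make no claim about its performance at small sizes.

## 6 Conclusion

On dense random networks with uniform reliabilities, the optimal SRP regret grows as $T^{3/5}$ and levels off at $n^{3/2}$ for polynomial horizons. Before it levels off, its leading constant is the value of a Poisson stopping problem, and two-sided search attains it. The leading constant at $T\asymp n^{5/2}$ remains open, as do the rates on random grids and for priors with other tails at $1$.

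## Appendix A: Structural Lemmas

*Proof of Lemma 1.* (a) There are at most $n^j$ paths. Each has length at most $\rho$ with probability at most $(q\rho)^j/j!$.

(b) Run Dijkstra from $v_s$. Memorylessness and symmetry give
$$\lambda d\overset{\text{law}}=\sum_{j\le I}a_j\zeta_j,\qquad a_j=\frac1j+\frac1{n-j},$$
where the $\zeta_j$ are independent $\mathrm{Exp}(1)$ variables and $I$ is independent and uniform on $\{1,\dots,n-1\}$. For $n\ge5$ we have $\frac34a_j\le\frac{15}{16}$, and $\sum_ja_j^2=O(1)$. Hence
$$\mathbb E[e^{3\lambda d/4}\mid I]=\prod_{j\le I}\bigl(1-\tfrac34a_j\bigr)^{-1}\le C\Bigl(\frac{n^2}{n-I}\Bigr)^{3/4}.$$
The average over $I$ is $O(n^{3/4})$. Apply Markov's inequality.

(c) The same representation gives $\lambda\,\mathbb Ed=\frac n{n-1}\sum_{j<n}\frac1j$. By (2), $d-d^2/2\le1-p^*\le d$. By (b), $\mathbb Ed^2=O(n^{-2}\ln^2n)$. ∎

*Proof of Lemma 2.* Let $\phi(\tau)=(48/\tau)^{1/4}$. In the region $0\le b\le\phi$, equation (3) gives $-1\le b'\le0$. Solve it backward from $b_N(N)=0$. This solution cannot meet $\phi$: at the largest meeting point we would have $b_N'=0>\phi'$, forcing $b_N>\phi$ just to its right.

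Thus $b_N$ is nonincreasing, 1-Lipschitz and bounded by $\phi$ on $(0,N]$. Solutions do not cross, so $b_N$ increases with $N$. Its locally uniform limit is a positive nonincreasing solution bounded by $\phi$.

The difference of two positive solutions is nondecreasing in absolute value. If both tend to zero, they coincide. ∎

## Appendix B: Search Simulation (Lemmas 3 and 4)

*Proof of Lemma 3.* The stopping rule depends only on the observed probes, so $\tilde y_e$ is a posterior sample. Hence $(\text{data},\tilde y_e)$ and $(\text{data},y_e)$ have the same law, independently across edges. This gives the law of $\tilde z$. It also transfers any probability bound about the data and $y_e$ to the data and $\tilde y_e$.

(a) Let $K_j$ count the failures in an edge's first $j$ probes. There are $O(T)$ edges. By Bernstein's inequality and a union bound, with probability $1-O(1/T)$ every edge satisfies $y_e\ge T^{-2}$ and
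$$|K_j-jy_e|\le C\bigl(\sqrt{jy_e\ell}+\ell\bigr)\qquad\text{for all }j\le T^3.$$
A non-rejected edge stops with $K_j=\ell^4$ or $j=T^3$. Either case forces $jy_e\ge\ell^4/2$, so $K_j/j=(1+O(\ell^{-3/2}))y_e$. The same conclusion holds for $\tilde y_e$.

(b) An edge with $y_e\le m^{-1/2}$ is rejected with probability at most $(\ell^5m^{-1/2})^f\le T^{-2}$. Take a union bound and transfer it to $\tilde y_e$. ∎

*Proof of Lemma 4.* Building hub routes takes at most $3m\ell^{40}$ episodes. Put $\gamma=\ell^{-6}$. For a fixed node and family, the candidate routes are edge-disjoint. Each is present with failure probability at most $\gamma/2$ with probability at least $(q\gamma/8)^4$. Such a route therefore exists except with probability $e^{-\Omega(\ell^2)}$.

By Hoeffding's inequality, each route's estimate is accurate to $\gamma/4$ except with probability $2e^{-\ell^2/8}$. Hence, with probability at least $1-1/T$, every retained route fails with probability at most $\gamma$. The complementary event contributes at most one expected failure. On the good event, each probe causes at most $3\gamma$ expected failures on edges other than the one probed.

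Under the uniform prior, $K_j$ is uniform on $\{0,\dots,j\}$. A present edge thus escapes rejection with probability $f/(\ell^5+1)$, and its probes fail at most $f+f/\ell$ times in expectation. Its expected number of probes is at most
$$\sum_{j<T^3}\Pr(K_j<\ell^4)=O(\ell^5).$$
Whether a pair is queried depends only on the surrogates of other pairs. Each query therefore costs at most $q\bigl(f+f/\ell+O(\gamma\ell^5)\bigr)=qf+o(1)$ expected failures. ∎

## Appendix C: Long Horizons (Lemma 6)

*Proof.* Take $m=n$ and $f=\lceil6\alpha\rceil$. Here $\ell=\Theta(\ln n)$. Let $\tilde d$ be the surrogate distance between the terminals.

**Search.** Grow forward and backward balls with a common radius $\rho$, ignoring pairs that enter $v_s$ or leave $v_g$. Query all pairs whose tail is in the forward ball or whose head is in the backward ball. Stop when some fully queried path has length at most $2\rho-1/\lambda$. Every path of length at most $2\rho$ is fully queried, so the search stops at $2\rho=\tilde d+1/\lambda$.

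Let $B(\cdot)$ denote either ball, and put $\rho_j=(\ln n+j+1)/(2\lambda)$. Harris's inequality [13] says that a decreasing and an increasing function of independent variables have nonpositive covariance. Ball sizes decrease in the lengths and $\tilde d$ increases. Lemma 1(a,b) therefore gives
$$\mathbb E|B(\rho)|\le\mathbb E|B(\rho_0)|+\sum_{j\ge0}\mathbb E|B(\rho_{j+1})|\Pr(\lambda\tilde d\ge\ln n+j)\le C\sqrt n\sum_{j\ge0}e^{-j/4}.$$
The search makes $O(n^{3/2})$ expected queries. By Lemma 4, its regret is $O(n^{3/2})$.

**The optimal path survives.** Put $\theta=C_2\ell/n$, with $C_2$ large, and $L=\ell^2$. By Lemmas 1 and 3, the following hold with probability $1-O(1/T)$:

- $\tilde d\le\theta/2$.
- Every simple path from $v_s$ with $z$-length at most $3\theta$ has fewer than $L$ edges.
- Whenever one of $y_e,z_e,w_e,\tilde y_e,\tilde z_e$ is at most $n^{-1/2}$, all five agree up to a factor $1+O(\ell^{-3/2})$.

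On this event, both $w(\pi^*)$ and $\tilde z(\pi^*)$ are at most
$$(1+O(\ell^{-3/2}))\,\tilde d\le\min\{\theta,\ \tilde d+1/\lambda\}.$$
Thus $\pi^*$ lies in the set $E'$ of queried edges with $\tilde y_e\le\theta$.

**Final phase.** Run Log-Dijkstra [1] on $E'$. That is, play the path maximizing $\prod_e\hat p_e$, where
$$\hat p_e=\min\{1-\tilde y_e/2,\ \bar p_e+\beta(N_e)\},\qquad\beta(N)=\sqrt{\theta\ell^2/N}+\ell^2/N.$$
The mean $\bar p_e$ and count $N_e$ use only this phase, and $\beta(0)=\infty$. Edge variances are at most $2\theta$. By Bernstein's inequality, $p_e\le\hat p_e\le p_e+2\beta(N_e)$ throughout, except with probability $O(1/T)$. All exceptional events together contribute $O(1)$ regret.

Outside these events, optimism gives $\tilde y(\pi_t)\le2\theta$, hence $z(\pi_t)\le3\theta$ and $|\pi_t|\le L$. So $P(\pi_t)\ge1/2$, and the gap $\Delta_t=p^*-P(\pi_t)$ satisfies
$$\Delta_t\le\min\Bigl\{3\theta,\ 2L\,\beta\bigl(\min_{e\in\pi_t}N_e\bigr)\Bigr\}.$$
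Fix a dyadic $x\in[1/T,6\theta]$. If $\Delta_t\in(x/2,x]$, then some edge of $\pi_t$ has count at most $N_x=64L^2\ell^2\theta/x^2$. That edge is observed with probability at least $1/2$.

Let $W_x$ count the edges whose best path has gap in $(0,x]$. The optimal path is almost surely unique, so every edge of such a $\pi_t$ lies on $\pi^*$ or is counted by $W_x$. No such episode occurs if $W_x=0$. Given the reliabilities, the expected number of these episodes is therefore at most $2(L+1)W_x(N_x+1)$.

We bound $W_x$ by the conditioning used in the isolation lemma [14]. Given $G$ and all other reliabilities, the best path through $e$ has reliability $sp_e$ and the best path avoiding $e$ has reliability $s'$, where $s$ and $s'$ are fixed. If $e$ is counted and $p^*\ge3/4$, then $sp_e\in[s'-x,s')$ and $s\ge1/2$. This has probability at most $2x$, so
$$\mathbb E\bigl[W_x\mathbf 1\{p^*\ge3/4\}\bigr]\le2n^2x.$$

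Each dyadic scale thus contributes $O(n^2\theta L^3\ell^2)=O(n\ell^9)$ regret. There are $O(\ell)$ scales, and gaps below $1/T$ contribute at most $1$. The final phase costs $O(n\ell^{10})=o(n^{3/2})$. ∎
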